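# Finite-Time Resilient Formation Control: A Short Proof and a Dwell-Time Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch, Garg and Panagou proposed a saturated controller for reaching a formation in finite time despite $F$-local adversaries, on layered acyclic digraphs in which each follower has at least $3F+1$ in-neighbors. We give a short proof of convergence, valid in any norm, from one averaging inequality. Like the original proof, ours needs the retained adversaries to stay no farther away than the behaving neighbors. This is automatic when the filter is refreshed continuously. With a positive dwell time it is an assumption, and we show that the theorem as printed is false without it. After a cap is placed on the weights, the same proof works for every dwell time without this assumption. The averaging inequality also gives exponential convergence of the unmodified discrete-time controller.

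## I. Introduction

Resilient control asks a network to complete its task while some of its agents act against it. A common defense is for each agent to ignore the most extreme values it receives [2]. Usevitch, Garg and Panagou [1] applied this idea to formations with bounded inputs, letting each agent ignore its $F$ farthest in-neighbors. Their main result [1, Theorem 2] asserts that all normal agents reach the formation in finite time.

The proof in [1], which is the only one we have seen, has several stages. It characterizes when the control weights vanish, and estimates a quadratic Lyapunov function separately on the first two layers of the graph. It then bounds the trajectories to keep the saturation gain away from zero, invokes the finite-time stability theorem of Bhat and Bernstein [3], and recurses over the layers. The later paper [4] uses nonsmooth analysis to obtain finite-time resilient consensus, but for a different controller, with scalar states and no leaders. Norm-based filtering and clipping have also been studied for discrete-time distributed learning [5]–[7].

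The theorem needs a correction before it can be proved. The filter in [1] is refreshed only at sampling instants, while the proof uses at all times an inequality that is guaranteed only at those instants. An adversary can exploit the difference, so **the statement exactly as printed is false**. We state the inequality as an explicit assumption, and we also show how to dispense with it.

This paper makes four contributions, all for the graphs and $F$-local adversaries of Section II.

1. We prove finite-time convergence of the controller of [1], with an explicit settling time, under the inequality that the original proof uses (Theorem 1). The inequality always holds for a continuously refreshed filter.
2. We prove the same conclusion for every dwell time, without that assumption, when the weights are capped (Theorem 2).
3. We prove the discrete-time result [1, Theorem 3] in a few lines, with an explicit rate (Theorem 3).
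4. We give a counterexample to the printed statement for every positive dwell time (Proposition 1).

The simplification comes from one observation. Once its behaving in-neighbors have arrived, an agent always heads straight for a point whose error is at most $2F/(2F+1)$ times its own. Saturation changes the speed but not the heading. Of the stages listed above, only the recursion over layers remains, and no inner product is needed.

That recursion, and the count of behaving against adversarial neighbors, come from [1]. Our last step is the standard separation of variables that also underlies [3]. The cap in Theorem 2 adapts the norm-cap filter of Gupta and Vaidya [5]; relative states are also clipped in [6], [7].

Section II sets up the problem. Sections III and IV treat continuous and discrete time. Section V gives the counterexample, and Section VI concludes.

## II. Modeling and Problem Formulation

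### A. Notation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a finite digraph, and let $\mathcal V_i$ be the set of in-neighbors of agent $i$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$, an input bound $u_M>0$ and an integer $F\ge0$. We write
$$\kappa=\frac1{2F+1}.$$

### B. Problem Definition

Agent $i$ has a position $p_i\in\mathbb R^n$ and a constant formation offset $\xi_i$. We work with $\tau_i=p_i-\xi_i$. The set $\mathcal L$ of leaders and the set $\mathcal A$ of adversaries may overlap. Agents outside $\mathcal A$ are called *behaving*, and behaving agents outside $\mathcal L$ are called *normal*.

Behaving leaders stay at a common point $\tau_L$. Normal agents obey $\dot\tau_i=u_i$ or $\tau_i[t+1]=\tau_i[t]+u_i[t]$, with $\|u_i\|\le u_M$.

The set $\mathcal A$ is *$F$-local* if every behaving agent has at most $F$ in-neighbors in $\mathcal A$. An adversary may send different signals to different agents. In formulas about agent $i$, the symbol $\tau_j$ with $j\in\mathcal A$ denotes the signal that $i$ receives from $j$. These signals are arbitrary, except that in continuous time they are continuous, as in [1].

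The controllers depend only on differences of states, so we translate coordinates to make $\tau_L=0$. Put
$$e_i=\|\tau_i\|,\qquad d_{ij}=\|\tau_j-\tau_i\|,$$
and let $E>0$ be an upper bound on the initial errors $e_i$ of the normal agents. An agent has *settled by time $T$* if $\tau_i(t)=\tau_L$ for all $t\ge T$.

### C. Graph Theoretical Conditions

**Definition 1** ([1]). The digraph $\mathcal D$ is a *Resilient Directed Acyclic Graph* (RDAG) with parameter $r$ if $\mathcal V$ splits into layers $\mathcal S_0,\dots,\mathcal S_m$, each of size at least $r$, such that every agent of $\mathcal S_l$, $l\ge1$, has at least $r$ in-neighbors, all in $\mathcal S_0\cup\dots\cup\mathcal S_{l-1}$.

The in-degree bound is missing from the displayed definition in [1], but is used there as part of it (see the proofs of Theorem 1 and Lemma 4 of [1]). Without it, a graph with no edges would qualify.

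## III. Continuous-time System

### A. Filtering Algorithm and Control Law

Let $i$ be a normal agent with at least $3F+1$ in-neighbors, at most $F$ of them adversarial. Let $\rho_i$ be the $(F+1)$-th largest of the distances $d_{ij}$, $j\in\mathcal V_i$. When agent $i$ refreshes its filter, it retains the list
$$\mathcal R_i=\{j\in\mathcal V_i:\ d_{ij}\le\rho_i\}.\tag{1}$$
At most $F$ in-neighbors are discarded, so $R_i:=|\mathcal R_i|\ge2F+1$. One of the $F+1$ farthest in-neighbors is behaving, so at the moment of a refresh
$$d_{ij}\le\max_{k\in\mathcal V_i\setminus\mathcal A}d_{ik}\qquad\text{for all }j\in\mathcal R_i.\tag{2}$$
Our convergence proofs use only these two facts about the list. They therefore also apply if ties are broken so that exactly $F$ in-neighbors are discarded.

In [1] the list is refreshed at the multiples of a dwell time $\epsilon_d>0$ and held in between. We also allow it to be refreshed at every instant.

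Fix $0<\alpha<1$. Let $f_{ij}=d_{ij}^{\alpha-1}(\tau_j-\tau_i)$, with $f_{ij}=0$ when $d_{ij}=0$, so that $\|f_{ij}\|=d_{ij}^\alpha$. The closed loop of [1] is
$$\dot\tau_i=u_i=\gamma_iu_i^p,\qquad u_i^p=\sum_{j\in\mathcal R_i}w_{ij}f_{ij},\qquad\gamma_i=\min\Big\{1,\frac{u_M}{\|u_i^p\|}\Big\},\tag{3}$$
where $\gamma_i=1$ if $u_i^p=0$, and
$$w_{ij}=\begin{cases}0,&\rho_i=0,\\ 1/R_i,&\rho_i>0.\end{cases}\tag{4}$$
Here $\rho_i$ is evaluated at the current time. The condition $\rho_i=0$ says that at most $F$ in-neighbors differ from $\tau_i$, which is how [1] states it. A *solution* is a locally absolutely continuous trajectory that satisfies (3) almost everywhere.

**Assumption 1.** For each normal agent $i$, inequality (2) holds at almost every time after the behaving agents of all earlier layers have settled.

At such times (2) reads $\|\tau_j-\tau_i\|\le\|\tau_L-\tau_i\|$. This is the inequality used for all such $t$ in the proofs of Lemmas 1 and 2 of [1]. Assumption 1 holds automatically if the list is refreshed at every instant.

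### B. Convergence Analysis

In the following lemma, $x$ plays the role of an agent's state, and $x+v_j$ is the destination that neighbor $j$ proposes.

**Lemma 1.** *Let $x,v_1,\dots,v_R\in\mathbb R^n$, with $R\ge2F+1$, and let $b\ge0$. Suppose that $\|v_j\|\le\|x\|+b$ for all $j$, and that $\|x+v_j\|\le b$ for all but at most $F$ indices. Then the mean $\bar v$ of the $v_j$ satisfies*
$$\|x+s\bar v\|\le(1-\kappa s)\|x\|+sb\qquad(0\le s\le1).$$

*Proof.* The exceptional points $x+v_j$ have norm at most $b+2\|x\|$. Averaging gives
$$\|x+\bar v\|\le b+\frac{2F}{R}\|x\|\le b+(1-\kappa)\|x\|.$$
Now apply the triangle inequality to $x+s\bar v=(1-s)x+s(x+\bar v)$. ∎

To state the settling time, define
$$\Phi(z)=\frac z{u_M}+\frac{z^{1-\alpha}}{1-\alpha},\qquad T_0=0,\qquad T_l=T_{l-1}+\frac{\Phi(E+u_MT_{l-1})}{\kappa}.$$

**Theorem 1.** *Let $\mathcal D$ be an RDAG with parameter $3F+1$ and $\mathcal S_0=\mathcal L$, and let $\mathcal A$ be $F$-local. Along every solution of (3)–(4) that satisfies Assumption 1, each normal agent of $\mathcal S_l$ has settled by time $T_l$. In particular, this holds along every solution if the lists are refreshed at every instant.*

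*Proof.* We use induction on $l$. The behaving agents of $\mathcal S_0$ have settled by time $0$. Let $i\in\mathcal S_l$ be normal, and suppose that the behaving agents of all earlier layers have settled by time $T=T_{l-1}$. The error $e=e_i$ is $u_M$-Lipschitz. We claim that
$$\dot e\le-\kappa\min\{e^\alpha,u_M\}\qquad\text{for almost every }t>T.\tag{5}$$

Fix $t>T$ at which $\dot e$ exists and (2) and (3) hold. If $e=0$, then $e$ is at a minimum, so $\dot e=0$ as required.

Suppose $e>0$. All behaving in-neighbors are at the origin, at distance $e$ from $\tau_i$. There are more than $F$ of them and at most $F$ other in-neighbors, so $\rho_i=e$. Thus $u_i^p$ is the mean of the $f_{ij}$, $j\in\mathcal R_i$. Using (2), we have
$$\|f_{ij}\|\le e^\alpha\ \text{ for all }j\in\mathcal R_i,\qquad f_{ij}=-e^{\alpha-1}\tau_i\ \text{ for all but at most }F\text{ of them}.\tag{6}$$
In particular $\|u_i^p\|\le e^\alpha$, so $\gamma_ie^\alpha\ge\min\{e^\alpha,u_M\}$. For $0<h\le e^{1-\alpha}$, apply Lemma 1 with $x=\tau_i$, $v_j=e^{1-\alpha}f_{ij}$, $b=0$ and $s=h\gamma_ie^{\alpha-1}$:
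$$\|\tau_i+hu_i\|\le e-h\kappa\gamma_ie^\alpha\le e-h\kappa\min\{e^\alpha,u_M\}.\tag{7}$$
The left side is $e(t+h)+o(h)$, so letting $h\downarrow0$ proves (5).

By (5), $e$ is nonincreasing after time $T$. If $e(t)>0$ for some $t\ge T$, then $e\ge e(t)>0$ throughout $[T,t]$. Since $\Phi'(z)\ge1/\min\{z^\alpha,u_M\}$, inequality (5) gives $\frac{d}{dt}\Phi(e)\le-\kappa$ almost everywhere on that interval. Hence
$$\kappa(t-T)<\Phi(e(T))\le\Phi(E+u_MT),$$
that is, $t<T_l$. So $e(t)=0$ for all $t\ge T_l$. ∎

*Remark.* When (1) is refreshed at every instant, the vector field is bounded and measurable but discontinuous. Filippov solutions then exist [8], and the proof covers them too. Indeed, take $t>T$ with $e>0$. Any limit of the inputs at nearby states is the input (3) for some list of size at least $2F+1$ satisfying (2): pass to a subsequence on which the list is constant. Every such limit $u$ therefore satisfies $\|\tau_i+hu\|\le e-h\kappa\min\{e^\alpha,u_M\}$ for $0<h\le e^{1-\alpha}$. This bound passes to convex combinations, and hence to the Filippov velocity.

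### C. Arbitrary Dwell Time

Assumption 1 was used only for the first half of (6). An agent can enforce that bound itself by replacing (4) with
$$w_{ij}=\frac1{R_i}\min\Big\{1,\Big(\frac{\rho_i}{d_{ij}}\Big)^{\alpha}\Big\}.\tag{8}$$
The value of the weight when $d_{ij}=0$ is irrelevant. Rule (8) uses only distances that the algorithm of [1] already computes at all times. It produces the same input as (4) when $\rho_i=0$. It also does so whenever no retained neighbor is farther than $\rho_i$, and so at every refresh.

**Theorem 2.** *Let $\mathcal D$ and $\mathcal A$ be as in Theorem 1, and let the dwell time $\epsilon_d>0$ be arbitrary. For all initial states and all continuous adversarial signals, the system (3) with weights (8) has a solution on $[0,\infty)$. Along every solution, each normal agent of $\mathcal S_l$ has settled by time $T_l$.*

*Proof.* Now $u_i^p$ is the mean of the vectors $g_{ij}=R_iw_{ij}f_{ij}$. The vector $g_{ij}$ has the direction of $\tau_j-\tau_i$ and length $\min\{d_{ij},\rho_i\}^\alpha$, so it depends continuously on the states and signals. Between refreshes the vector field is therefore continuous and bounded. Peano's theorem gives a solution on each dwell interval in turn.

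In the induction step of Theorem 1 we found $\rho_i=e$ without using (2). Hence the $g_{ij}$ satisfy (6), and the rest of that proof applies with $g_{ij}$ in place of $f_{ij}$. ∎

## IV. Discrete-time System

### A. Filtering Algorithm and Control Law

In discrete time, [1] refreshes the list (1) at every step, so (2) always holds. With $\gamma_i$ defined from $u_i^p$ as in (3), the closed loop is
$$\tau_i[t+1]=\tau_i[t]+\gamma_i[t]\,u_i^p[t],\qquad u_i^p=\frac1{R_i}\sum_{j\in\mathcal R_i}(\tau_j-\tau_i).\tag{9}$$

### B. Convergence Analysis

We weight the layers geometrically, as is standard for triangular systems, and treat them all at once. Put
$$\lambda=\frac2\kappa,\qquad g=\min\Big\{1,\frac{u_M}{2E\lambda^m}\Big\},\qquad q=1-\frac g\lambda\in(0,1).$$

**Theorem 3.** *Let $\mathcal D$ and $\mathcal A$ be as in Theorem 1. Under (9), every behaving agent $i\in\mathcal S_l$ satisfies*
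$$\|\tau_i[t]-\tau_L\|\le E\lambda^lq^t\qquad\text{for all integers }t\ge0.$$

*Proof.* The bound holds at $t=0$, and it holds for behaving leaders at all times. Assume it at time $t$. Let $i\in\mathcal S_l$ be normal, and put $B=E\lambda^lq^t$.

The behaving in-neighbors of $i$ have errors at most $b=B/\lambda$. By (2), $d_{ij}\le e_i+b$ for all $j\in\mathcal R_i$. Hence $\|u_i^p\|\le2E\lambda^m$ and $\gamma_i\ge g$. Lemma 1 with $x=\tau_i$, $v_j=\tau_j-\tau_i$ and $s=\gamma_i$ gives
$$e_i[t+1]\le(1-\kappa\gamma_i)B+\frac{\gamma_iB}{\lambda}=\Big(1-\frac{\gamma_i}\lambda\Big)B\le qB.\qquad∎$$

## V. Counterexample

We now show that Assumption 1 cannot be deleted from Theorem 1, even if the adversary is slow and the dwell time is short.

Take $n=F=1$ and $\tau_L=0$. Let $\mathcal S_0$ consist of four leaders, one of them adversarial. Let $\mathcal S_1$ consist of four normal agents, each with $\mathcal V_i=\mathcal S_0$. This is an RDAG with parameter $3F+1$, and the adversary set is $F$-local. The adversary moves at speed $\nu>0$ along the continuous path
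$$y(t)=\nu\operatorname{dist}(t,\epsilon_d\mathbb Z).$$

**Proposition 1.** *Let $\alpha\in(0,1)$ and $u_M,\epsilon_d,\nu>0$ be arbitrary. In this network, under (3)–(4) with dwell time $\epsilon_d$, a normal agent with positive initial state never reaches $\tau_L$ and does not converge to it.*

*Proof.* At each refresh all four leaders are at $0$, so all four are retained. While the state $x$ of the agent is positive, it obeys
$$\dot x=\operatorname{sat}\Big(\tfrac14\big(\operatorname{sgn}(y-x)|y-x|^\alpha-3x^\alpha\big)\Big),\tag{10}$$
where $\operatorname{sat}$ truncates to $[-u_M,u_M]$. The right side is continuous and bounded, so a solution exists for as long as $x$ stays positive.

Suppose that $x$ has a first zero $t^*$. We claim that $x/y\to0$ as $t\uparrow t^*$. This is clear if $y(t^*)>0$. If $y(t^*)=0$, then $y(t)=\nu(t^*-t)$ just before $t^*$, while (10) gives $\dot x\to0$ and hence $x(t)=o(t^*-t)$. This proves the claim.

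It follows that $y>x$ and $(y-x)^\alpha>3x^\alpha$ just before $t^*$. There $x$ is positive and increasing, which contradicts $x(t^*)=0$. Thus $x>0$ for all time.

Finally, suppose that $x(t)\to0$. By (10), the increments of $x$ over successive dwell intervals would tend to
$$\int_0^{\epsilon_d}\min\{y(t)^\alpha/4,\ u_M\}\,dt>0,$$
which is impossible for a convergent function. ∎

Breaking ties by a fixed ordering of the agents does not help. Choose the adversary among the three retained leaders, and replace the constants $3$ and $4$ in the proof by $2$ and $3$.

## VI. Conclusion

On an RDAG with parameter $3F+1$ and $F$-local adversaries, one averaging inequality gives both convergence results of [1], in any norm and with explicit bounds. The discrete-time controller needs no change. The continuous-time controller converges in finite time when the filter inequality persists between refreshes, as the original proof presumes, and it can fail to converge otherwise. Refreshing the filter continuously or capping the weights removes the need for that assumption.
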